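# On the Limitations of Mini-Batch Evidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference scales to large datasets because the evidence lower bound (ELBO) has an unbiased mini-batch estimator. Tighter bounds, such as importance-weighted and Rényi bounds, lose this property when the latent variable is shared by all data points. We determine whether this loss is avoidable, allowing every estimator that reads at most $b$ of $n$ data points, with no restriction on its computation or variance. First, the ELBO can be improved on all datasets simultaneously if and only if $b>n/2$. Second, for bounded log-likelihoods and $K$ equally likely latent values, the smallest worst-case gap to the log-evidence is

$$(1+o(1))\sqrt{2n(n-b)\log K/b}$$

whenever $\log b\ll\log K\ll\min\{b,n-b\}$. An ELBO whose encoder sees a random subset of the data attains this value, including the constant. For small latent spaces, such ELBOs are suboptimal by a polynomial factor.

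## 1 Introduction

Stochastic variational inference (Hoffman et al., 2013) rests on the fact that the ELBO is a sum over data points, so a mini-batch estimates it without bias. Many tighter objectives are known (Burda et al., 2016; Li and Turner, 2016; Masrani et al., 2019). However, for a global latent variable, such as the weights of a Bayesian network, they apply a nonlinear function to the likelihood of the whole dataset. Substituting a mini-batch then changes their expectation. This obstacle recurs throughout the literature (Li and Turner, 2016; Zhang et al., 2021; Geffner and Domke, 2022; Jankowiak and Phan, 2022), where it has been treated one construction at a time.

Can the ELBO be tightened without giving up mini-batches? We answer this question for all objectives at once. If a batch contains at most half of the data, the ELBO is the only mini-batch objective whose error is always within a constant factor of the ELBO's error. As soon as a batch contains a strict majority, there is a bound that is strictly tighter wherever the ELBO is not exact.

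One may also accept a bound that is looser on some datasets in return for a better worst case. For large latent spaces, we find the optimal worst-case gap with its leading constant. The optimal method selects a latent value on $b-1$ data points and scores it on one more. This does not follow from statistical indistinguishability alone, because an estimator with large variance can amplify very small differences between batch distributions. Indeed, for two latent values, such amplification reduces the gap from order $n/\sqrt b$ or more to order $n/b$.

## 2 Related work

The closest negative result is due to Zhang et al. (2021). For Bayesian linear regression, they show that gradient noise prevents differentiable annealed importance sampling from converging to the log-evidence. Their result concerns one family of algorithms. Daunhawer et al. (2022) formulate the general family of mixture-based ELBOs, in which an encoder sees a subset of the observations, and prove an irreducible discrepancy for it in multimodal VAEs. We use this family for our upper bounds. To our knowledge, no earlier lower bound covers all mini-batch evidence bounds.

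On the constructive side, Li and Turner (2016) use a biased mini-batch approximation of the Rényi bound, and Jankowiak and Phan (2022) guide annealing with a learned surrogate likelihood. Geffner and Domke (2022) tighten the ELBO of a hierarchical model with respect to its *local* variables. This is consistent with our results, which concern the global variable. Bamler et al. (2017) use polynomials of the log-weight to bound the evidence itself rather than its logarithm. Randomized debiasing (Rhee and Glynn, 2015) gives up the cap on the batch size.

Our proofs draw on several classical ideas. The link between sample size and the degree of an unbiasedly estimable quantity goes back to Halmos (1946). Averaging to a univariate polynomial and applying Markov's inequality is the method of Nisan and Szegedy (1994). Truncated likelihood ratios are standard in sparse detection (Ingster, 1997), as is polynomial approximation in the estimation of nonsmooth functionals (Cai and Low, 2011). The additional difficulty here is that one data point reveals its likelihood at *all* $K$ latent values, so the averaged polynomial can have degree $K\gg b$. Lemma 3 overcomes this. Table 1 summarizes the resulting rates.

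**Table 1.** Worst-case gaps for log-likelihoods in $[-1,1]$. Theorems 2 and 3 give the precise conditions.

| Latent values | Best mixture-based ELBO | Best mini-batch bound |
|---|---|---|
| $K=2$, with $n\gg b^2\gg1$ | $\ge n/(10\sqrt b)$ | $\approx0.56\,n/b$ |
| even $K\le b^{1/4}$, with $n\ge20b$ | $\ge n/(10\sqrt b)$ | $\le2\pi n/b^{5/8}$ |
| $\log b\ll\log K\ll\min\{b,n-b\}$ | $\sim\sqrt{2n(n-b)\log K/b}$ | $\sim\sqrt{2n(n-b)\log K/b}$ |

## 3 Evidence bounds, at different batch sizes

Let $p$ be a prior on a latent space $\mathcal Z$ with a countably generated $\sigma$-algebra. Observations are conditionally independent given $z\in\mathcal Z$. We identify the $i$-th observation with its log-likelihood function $x_i:\mathcal Z\to\mathbb R$, which is bounded and measurable, and we write $S=\sum_{i=1}^n x_i$. Logarithms are natural.

### 3.1 The log-evidence and the ELBO

**Definition 1.** The log-evidence of a dataset $x=(x_1,\dots,x_n)$ and its ELBO under a distribution $q$ are

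$$F(x)=\log\mathbb E_{p}\,e^{S(z)},\qquad \mathcal L_q(x)=\mathbb E_q S(z)-D_{\rm KL}(q\|p).$$

The difference $F-\mathcal L_q$ is the KL-divergence from $q$ to the posterior. Terms of a log-likelihood that do not depend on $z$ can be dropped, since they contribute the same sum over data points to both quantities.

### 3.2 The family of mini-batch objectives

**Definition 2.** Let $1\le b\le n$. A function $B$ of the dataset is a *$b$-batch objective* if some randomized algorithm always reads at most $b$ of the functions $x_i$ and returns an integrable output with mean $B(x)$. It is a *$b$-batch bound* if, in addition, $B\le F$ on all datasets under consideration.

The algorithm may choose its data points adaptively and integrate over $z$ exactly. A biased mini-batch estimator is covered too, by taking $B$ to be its expectation.

**Definition 3.** Given a probability distribution $\omega$ on index sets $A$ of size at most $b-1$, and encoders $q_A(\cdot\mid x_A)$, the corresponding *mixture-based ELBO* is

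$$B(x)=\sum_A\omega_A\,\mathcal L_{q_A(\cdot\mid x_A)}(x).$$

This is the objective of Daunhawer et al. (2022), with data points in place of modalities. It is a $b$-batch bound, because one further uniformly chosen data point estimates $\mathbb E_{q_A}S$ without bias.

## 4 Data sub-sampling limits every evidence bound

### 4.1 Why sub-sampling is restrictive

Suppose that an objective improves on the ELBO. The improvement lies between zero and the KL-divergence from $q$ to the posterior. It therefore vanishes quadratically near every dataset for which $q$ is exact, and it grows at most linearly away from these datasets. A batch cannot tell whether $q$ is exact, since the unread points can cancel its contribution. We show that this forces the improvement to be a polynomial in $S$ when $b\le n/2$. No nonzero polynomial satisfies both growth conditions.

For the worst-case gap, consider a dataset in which one latent value fits slightly better than all others. A batch cannot locate this value if its advantage is smaller than the largest of $K$ sampling fluctuations. An estimator could try to amplify the faint signal that remains. But a uniformly accurate objective must stay bounded when *many* latent values have this advantage, and we show that this rules out the amplification.

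### 4.2 Formal statements

Theorem 1 identifies the batch size at which the ELBO can be improved.

**Theorem 1.** *Let $q$ be a distribution for which $s_0=\log(dq/dp)$ is bounded. Let the $x_i$ range over a linear space $V$ of bounded measurable functions that contains $s_0$.*

*(a) Suppose that $b\le n/2$. If a $b$-batch objective satisfies $|F-B|\le C(F-\mathcal L_q)$ on $V^n$ for some constant $C$, then $B=\mathcal L_q$.*

*(b) Suppose that $b>n/2$. Then there is a $b$-batch objective with $\mathcal L_q\le B\le F$ such that $B(x)>\mathcal L_q(x)$ whenever $F(x)>\mathcal L_q(x)$.*

The proof is in Appendix B.3 and uses Lemmas 1 and 2. Taking $V$ to be all bounded measurable functions covers black-box objectives. The theorem also applies to objectives tailored to a single model. For example, let $p$ and $q$ be uniform on $\{-1,1\}$, and let the observations be $\mathcal N(z,1)$. Then $V$ consists of the functions $z\mapsto tz$ with $t\in\mathbb R$.

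Next, suppose that the log-likelihoods have a known range. Let $p$ be uniform on $\mathcal Z=\{1,\dots,K\}$, let each $x_i$ lie in $[-1,1]^K$, and define

$$\Gamma(n,b,K)=\inf_{B}\ \sup_x\,\{F(x)-B(x)\},\qquad \Delta(n,b,K)=\sqrt{\frac{2n(n-b)\log K}{b}},$$

where the infimum is over all $b$-batch bounds.

**Theorem 2.** *Along every sequence of parameters with $2\le b<n$ such that*

$$\log b=o(\log K),\qquad \log K=o(\min\{b,n-b\}),\tag{1}$$

*we have $\Gamma(n,b,K)=(1+o(1))\,\Delta(n,b,K)$. A mixture-based ELBO attains this gap.*

The proof is in Appendix B.6 and uses Lemmas 3 and 4. The lower bound already holds for Bayesian logistic regression with one active feature among $K$, where $p(y\mid u,z)=e^{yu_z}/(2\cosh u_z)$ for $y\in\{-1,1\}$ and $u\in\{-1,1\}^K\cup\{0\}$.

Theorem 3 shows that the latent space must be large for this conclusion to hold. Let $E_b$ be the least uniform error of a polynomial of degree at most $b$ approximating $|t|$ on $[-1,1]$.

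**Theorem 3.**

*(a) For all $n,b,K$, we have $\Gamma(n,b,K)\le 2\pi nK^{3/2}/b$.*

*(b) We have $|\Gamma(n,b,2)-2nE_b|\le\sqrt n+\log 2$.*

*(c) If $K$ is even and $n\ge20b$, every mixture-based ELBO has worst-case gap at least $n/(10\sqrt b)$.*

The proof is in Appendix B.7. Bernstein (1914) proved that $bE_b$ converges to a constant, approximately $0.28$, which gives the first row of Table 1.

### 4.3 Implications of the theorems

Setting $C=1$ in Theorem 1 answers the question from the introduction.

**Corollary 1.** *In the setting of Theorem 1 with $b\le n/2$, every $b$-batch objective other than $\mathcal L_q$ either exceeds the log-evidence on some dataset or falls below $\mathcal L_q$ on some dataset.*

Thus, no mini-batch version of an importance-weighted, Rényi, thermodynamic or annealed bound can be both valid and a uniform improvement at these batch sizes.

The rate in Theorem 2 also extends to continuous parameters.

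**Corollary 2.** *Let $p$ be uniform on $[0,1]^d$. Let the $x_i$ range over functions with values in $[-1,1]$ that are $1$-Lipschitz in the $\ell_\infty$ distance. If $2\le b\le n/2$, $\log b=o(d)$ and $d=o(b)$, then the smallest worst-case gap of a $b$-batch bound is $\Theta(n\sqrt{d/b})$.*

The proof is in Appendix B.8.

## 5 Discussion

**Implications and scope.** Our lower bounds allow exact integration and arbitrary variance. Consequently, more importance samples, longer annealing schedules on the same batch, and adaptive selection of the batch do not remove them. Theorems 2 and 3 also show that mixture-based ELBOs become optimal when the number of latent bits passes the order $\log b$.

**Fitted and amortized objectives.** Theorem 1 applies at each fixed value of the variational parameters, so it constrains the objectives available for stochastic optimization. Theorem 2 measures what an objective can recover from its batch alone, as in amortized inference across datasets. It does not cover side information fitted to the same dataset in an earlier pass.

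**Limitations.** The cap on the batch size is essential. If only the expected batch size is bounded, one can occasionally read everything and reweight the result. Our statements concern objective values and worst-case datasets. Particular models can be easier: for a Gaussian mean with a Gaussian prior, the log-evidence is a $2$-batch objective. Finally, we do not determine the exact order of $\Gamma$ when $K$ is unbounded but below a fixed power of $b$.

## 6 Conclusion

The conflict between tighter evidence bounds and data sub-sampling holds for all estimators with a capped batch size. A uniform improvement on the ELBO requires a strict majority of the data, and a strict majority suffices. For large latent spaces, the best worst-case gap is asymptotically $\sqrt{2n(n-b)\log K/b}$, and an ELBO with a sub-sampled encoder achieves it.

## References

- Bamler, R., Zhang, C., Opper, M., and Mandt, S. (2017). Perturbative black box variational inference. *NeurIPS*.
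- Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37.
- Burda, Y., Grosse, R., and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.
- Daunhawer, I., Sutter, T. M., Chin-Cheong, K., Palumbo, E., and Vogt, J. E. (2022). On the limitations of multimodal VAEs. *ICLR*.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Geffner, T. and Domke, J. (2022). Variational inference with locally enhanced bounds for hierarchical models. *ICML*.
- Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.
- Hoffman, M. D., Blei, D. M., Wang, C., and Paisley, J. (2013). Stochastic variational inference. *JMLR*, 14.
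- Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6.
- Jankowiak, M. and Phan, D. (2022). Surrogate likelihoods for variational annealed importance sampling. *ICML*.
- Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.
- Li, Y. and Turner, R. E. (2016). Rényi divergence variational inference. *NeurIPS*.
- Masrani, V., Le, T. A., and Wood, F. (2019). The thermodynamic variational objective. *NeurIPS*.
- Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.
- Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2.
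- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, G., Hsu, K., Li, J., Finn, C., and Grosse, R. (2021). Differentiable annealed importance sampling and the perils of gradient noise. *NeurIPS*.

## A Standard results

**Markov's inequality** (DeVore and Lorentz, 1993). If a real polynomial $P$ of degree at most $D$ satisfies $|P|\le M$ on an interval of length $\ell$, then $|P'|\le2D^2M/\ell$ on that interval.

**Serfling's inequality** (Serfling, 1974). Let $s$ be the sum of $m$ draws without replacement from $N$ numbers in $[-1,1]$. For $t>0$,

$$\Pr[s-\mathbb Es\ge t]\le\exp\Big(-\frac{t^2}{2m(1-(m-1)/N)}\Big).$$

**The Fejér–Korovkin kernel** (Korovkin, 1960). For each integer $m\ge0$, there is a random angle $\xi$ whose density is an even trigonometric polynomial of degree at most $m$, and for which $\mathbb E\cos\xi=\cos(\pi/(m+2))$.

**Lipschitz processes.** If $\hat\mu$ is the average of $m$ i.i.d. bounded random $1$-Lipschitz functions on $([0,1]^d,\ell_\infty)$, then $\mathbb E\sup(\hat\mu-\mathbb E\hat\mu)\le C\sqrt{d/m}$ for a universal constant $C$. This follows from Dudley's inequality (Vershynin, 2018, Section 8.1).

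## B Proofs

### B.1 Decomposition of mini-batch objectives

A function has *order at most $b$* if it is a finite sum of functions that each depend on at most $b$ data points.

**Lemma 1.** *A function $B$ is a $b$-batch objective if and only if it has order at most $b$. In that case, for any fixed dataset $x^\circ$,*

$$B(x)=\sum_{|A|\le b}B_A(x_A),\qquad B_A(x_A):=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}B(x_{A'},x^\circ_{[n]\setminus A'}),$$

*and $B_A=0$ for $|A|>b$. In particular, $|B_A|\le2^{|A|}\sup|B|$.*

*Proof.* Fix the random seed of an estimator. Its output is a sum over index sequences of length at most $b$. The term for a sequence is the output multiplied by the indicator that exactly this sequence is read, and it depends only on the data points in the sequence.

The alternating sum defining $B_A$ annihilates any function that ignores a coordinate of $A$. For $|A|>b$, it therefore annihilates the output for every seed, and hence its expectation. Möbius inversion gives the decomposition.

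Conversely, a finite sum is estimated without bias by sampling one of its terms uniformly and rescaling. ∎

### B.2 Functions of low order with two growth conditions

**Lemma 2.** *Let $V$ be a normed space, $s_0\in V$, $b\ge0$ and $n\ge\max\{1,2b\}$. Suppose that $H:V^n\to\mathbb R$ has order at most $b$ and*

$$|H(x)|\le C\min\{\|S-s_0\|,\|S-s_0\|^2\}.\tag{2}$$

*Then $H=0$.*

*Proof.* We use induction on $b$. If $b=0$, then $H$ is constant, and it vanishes where $S=s_0$.

Next, let $b=1$ and $n=2$, so that $H=g_1(x_1)+g_2(x_2)$. By (2), $g_2(s_0-u)=-g_1(u)$ for all $u$. Hence

$$|g_1(u)-g_1(v)|=|H(u,s_0-v)|\le C\|u-v\|^2.$$

Dividing the segment from $u$ to $v$ into $j$ equal parts improves the bound to $C\|u-v\|^2/j$. Thus $g_1$ is constant and $H=0$.

In all remaining cases, $b\ge1$ and $n\ge3$. Choose two coordinates, and two pairs of values for them with $u+v=u'+v'$. As a function of the other $n-2$ coordinates, the difference

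$$H(u,v,\cdot)-H(u',v',\cdot)$$

has order at most $b-1$, because the terms that involve neither chosen coordinate cancel. It satisfies (2) with constant $2C$ and center $s_0-u-v$. Since $n-2\ge\max\{1,2(b-1)\}$, it vanishes by induction.

Therefore, $H$ is unchanged when two coordinates are modified with their sum held fixed. Repeating such modifications gives $H(x)=H(S,0,\dots,0)=:\varphi(S-s_0)$.

Fix $w\in V$ and $j\in\mathbb Z$. Take $x^\circ$ with sum $s_0+jw$, and put $x_i=x_i^\circ+w$ for all $i$. As $b<n$, the alternating sum over all $n$ coordinates vanishes:

$$\sum_{l=0}^n(-1)^{n-l}\binom nl\varphi((j+l)w)=0.$$

So $j\mapsto\varphi(jw)$ is a polynomial. By (2), it vanishes at zero and grows at most linearly, which gives $\varphi(jw)=j\varphi(w)$. Applying this to $w/j$ yields

$$|\varphi(w)|=j\,|\varphi(w/j)|\le C\|w\|^2/j$$

for every $j\ge1$. Hence $\varphi=0$. ∎

### B.3 Proof of Theorem 1

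Write $w=S-s_0$ and $\bar w=w-\mathbb E_qw$. Then

$$\mathcal L_q=\mathbb E_qw,\qquad F-\mathcal L_q=\log\mathbb E_qe^{\bar w}.$$

*Part (a).* In the supremum norm, the bound $\bar w\le2\|w\|$ and Hoeffding's lemma give

$$F-\mathcal L_q\le\min\{2\|w\|,\|w\|^2/2\}.$$

The function $H=B-\mathcal L_q$ has order at most $b$ and satisfies $|H|\le(C+1)(F-\mathcal L_q)$. By Lemma 2, $H=0$.

*Part (b).* For a measurable set $U$, define the linear functional $\lambda_U(w)=\mathbb E_q[\mathbf 1_U\bar w]$, and let $t=\lambda_U(w)$. Since $\bar w$ has mean zero, its positive part satisfies $\mathbb E_q\bar w_+\ge|t|$.

The function $\psi(a)=e^a-1-a$ is nonnegative, convex, and increasing for $a\ge0$. By Jensen's inequality and $\sinh|t|\ge|t|$,

$$\mathbb E_qe^{\bar w}=1+\mathbb E_q\psi(\bar w)\ge1+\mathbb E_q\psi(\bar w_+)\ge e^{|t|}-|t|\ge\cosh t.$$

On $t>0$, the ratio $(\log\cosh t)/t^2$ decreases and $(\log\cosh t)/t$ increases. Since $\log\cosh1>2/5$, we obtain

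$$F-\mathcal L_q\ge\tfrac25\min\{t^2,|t|\}.\tag{3}$$

Fix an index set $I$ of size $b$, and define

$$u=\sum_{i\in I}\lambda_U(x_i),\qquad v=\lambda_U(s_0)-\sum_{i\notin I}\lambda_U(x_i),$$

so that $u-v=t$. Consider the Bregman divergence

$$R_U(x)=\log\cosh u-\log\cosh v-(u-v)\tanh v.$$

The first derivative of $\log\cosh$ lies in $[-1,1]$, and its second derivative lies in $(0,1]$. Hence $0\le R_U\le\min\{t^2/2,2|t|\}$, and $R_U>0$ when $t\ne0$. By (3), $R_U/5\le F-\mathcal L_q$.

The term $\log\cosh u$ depends on $b$ data points. After expanding $u$ as a sum, every other term depends on the $n-b$ points outside $I$ and at most one point in $I$. Since $n-b+1\le b$, the function $R_U$ has order at most $b$.

Let $U_1,U_2,\dots$ list, possibly with repetitions, a countable algebra that generates the $\sigma$-algebra. Set

$$B=\mathcal L_q+\tfrac15\sum_{j\ge1}2^{-j}R_{U_j}.$$

Then $\mathcal L_q\le B\le F$. The alternating sums of Lemma 1 vanish for $|A|>b$ term by term, so $B$ has order at most $b$. If $B(x)=\mathcal L_q(x)$, then $\lambda_{U_j}(w)=0$ for all $j$. This forces $\bar w=0$ almost surely under $q$, and so $F(x)=\mathcal L_q(x)$. ∎

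### B.4 Bounded objectives cannot detect a few modified columns

We now view a dataset as a matrix $y\in\{-1,1\}^{N\times K}$ whose rows are the data points. Order always refers to rows. For a measure $\kappa$ on columns, $\kappa^A$ denotes its marginal on the rows in $A$.

**Lemma 3.** *Let $b\le N$, and let $H$ have order at most $b$ and satisfy $|H|\le1$. Let $\kappa_0,\kappa_1$ be distributions on $\{-1,1\}^N$, and let $\eta\in(0,1/2]$. Suppose that for every $A$ of size $b$,*

$$\sum_{a\in\{-1,1\}^A}\big(\kappa_1^A(a)-K^{1-2\eta}\kappa_0^A(a)\big)_+\le K^{-\eta}.\tag{4}$$

*Let $f(\theta)$ be the mean of $H$ when the columns are i.i.d. with law $\kappa_\theta=(1-\theta)\kappa_0+\theta\kappa_1$. Put $\rho=K^{\eta-1}$, and let $D$ be an integer with $\zeta:=13(2N+1)^b2^{-D}\le1$. Then*

$$|f(\theta)-f(0)|\le2\zeta+8D^2\theta/\rho\qquad\text{for }0\le\theta\le\rho/2.$$

*Proof.* The function $f$ is a polynomial, so it extends to complex $\theta$, for which $\kappa_\theta$ is a complex measure of total mass one. We first bound this extension.

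Fix $A$ of size $b$. By (4), we can write $\kappa_1^A=g\,\kappa_0^A+\nu$, where $0\le g\le K^{1-2\eta}$ and $\nu$ is a nonnegative measure of mass $\beta\le K^{-\eta}$. Under $\kappa_0^A$, the function $g$ has mean $1-\beta$, so its variance is at most $K^{1-2\eta}$. Moreover,

$$\kappa_\theta^A=\big(1+\theta(g-\mathbb Eg)\big)\kappa_0^A+\theta(\nu-\beta\kappa_0^A).$$

For complex $\theta$ with $|\theta|\le\rho$, the Cauchy–Schwarz inequality gives

$$\|\kappa_\theta^A\|_1\le\sqrt{1+|\theta|^2K^{1-2\eta}}+2|\theta|K^{-\eta}\le1+\frac5{2K}.$$

The same bound holds for smaller $A$, since marginalization does not increase the $\ell_1$ norm. By Lemma 1,

$$|f(\theta)|\le\sum_{|A|\le b}2^{|A|}\,\|\kappa_\theta^A\|_1^K\le(2N+1)^be^{5/2}\le13(2N+1)^b.$$

Let $P$ be the Taylor polynomial of $f$ of degree $D$ at zero. Cauchy's estimates show that, for $|\theta|\le\rho/2$,

$$|f(\theta)-P(\theta)|\le13(2N+1)^b\sum_{j>D}2^{-j}=\zeta.$$

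For real $\theta\in[0,\rho/2]$, the measure $\kappa_\theta$ is a probability distribution. Thus $|f|\le1$ and $|P|\le2$ on this interval. Markov's inequality gives $|P'|\le8D^2/\rho$ there, and the claim follows. ∎

### B.5 Balanced and shifted columns

**Lemma 4.** *Let $(N,b,K)$ satisfy (1) with $N$ even, and fix $\gamma\in(0,1)$. Set $r=\lfloor\gamma\Delta(N,b,K)/2\rfloor$. Let $\kappa_0$ and $\kappa_1$ be uniform on the columns with sums $0$ and $2r$, respectively. Then there is a constant $\eta=\eta(\gamma)\in(0,1/2]$ for which (4) eventually holds.*

*Proof.* Since $\Delta(N,b,K)=o(N)$, the law $\kappa_1$ is eventually well defined. Put

$$h=N/2,\qquad v=b(N-b)/N,\qquad \mu=2rb/N.$$

Then $\mu$ is the mean of the sum of $b$ entries under $\kappa_1$. The quantity $v$ is within a factor of two of $\min\{b,N-b\}$, so (1) gives

$$\frac{\mu^2}{2v}=(\gamma^2+o(1))\log K,\qquad\mu\to\infty,\qquad\mu=o(\min\{b,N-b\}).\tag{5}$$

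Choose $\tau>0$ with $\gamma^2(1+2\tau)<1$. By Serfling's inequality, the strings $a\in\{-1,1\}^A$ with sum greater than $(1+\tau)\mu$ have total $\kappa_1^A$-mass at most $K^{-\tau^2\gamma^2+o(1)}$.

Every other string has $j\le J:=\lfloor(b+(1+\tau)\mu)/2\rfloor$ positive entries. Eventually $b/2<J<\min\{b,h\}$. If such a string has positive $\kappa_1^A$-mass, then $b-j\le h-r$, and its likelihood ratio is

$$L(j)=\frac{\kappa_1^A(a)}{\kappa_0^A(a)}=\prod_{i=0}^{j-1}\Big(1+\frac r{h-i}\Big)\prod_{i=0}^{b-j-1}\Big(1-\frac r{h-i}\Big).$$

This expression increases with $j$, so $L(j)\le L(J)$. Put $l=b-J<J$. Pairing the first $l$ factors of the two products gives

$$\log L(J)\le-r^2\sum_{i=0}^{l-1}\frac1{(h-i)^2}+\frac{(2J-b)r}{h-J}\le-\frac{r^2l}{(h+1)(h-l+1)}+\frac{(2J-b)r}{h-J},$$

where the second step uses $t^{-2}\ge t^{-1}-(t+1)^{-1}$.

By (5), we have $l\sim b/2$ and $2J-b\sim(1+\tau)\mu$. Both $h-l$ and $h-J$ are asymptotic to $(N-b)/2$. Substituting $r=N\mu/(2b)$ yields

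$$\log L(J)\le\big(-1+2(1+\tau)+o(1)\big)\frac{\mu^2}{2v}=\big(\gamma^2(1+2\tau)+o(1)\big)\log K.$$

Any $\eta>0$ with $\eta<\tau^2\gamma^2$ and $2\eta<1-\gamma^2(1+2\tau)$ therefore satisfies (4) eventually. ∎

### B.6 Proof of Theorem 2

Let $M(y)$ denote the largest column sum of $y$. We first combine Lemmas 3 and 4.

**Proposition 1.** *Let $(N,b,K)$ satisfy (1), with $N$ even and $N\le b^2$. Let $H$ have order at most $b$ and satisfy $|H|\le2N$. Suppose that*

$$M(y)-\delta\le H(y)\le M(y)$$

*whenever all column sums of $y$ are nonnegative. Then $\delta\ge(1-o(1))\Delta(N,b,K)$.*

*Proof.* Fix $\gamma\in(0,1)$, and take $r,\kappa_0,\kappa_1,\eta$ from Lemma 4. Write $\mathbb E_\theta$ for the mean under i.i.d. columns with law $\kappa_\theta$, and let $\theta=b/K$.

Under $\kappa_0$, all column sums vanish, so $\mathbb E_0H\le0$. Under $\kappa_\theta$, all column sums lie in $\{0,2r\}$, and at least one equals $2r$ with probability at least $1-e^{-b}$. Hence

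$$\mathbb E_\theta H-\mathbb E_0H\ge2r(1-e^{-b})-\delta.$$

Apply Lemma 3 to $H/(2N)$ with $D=b^2$. By (1), eventually $K^\eta\ge b^8$, so $\theta\le\rho/2$. Also $\zeta\le13(2b^2+1)^b2^{-b^2}=o(b^{-2})$. It follows that

$$|\mathbb E_\theta H-\mathbb E_0H|\le2b^2\big(2\zeta+8b^5K^{-\eta}\big)=o(1).$$

Thus $\delta\ge(\gamma-o(1))\Delta(N,b,K)$, and $\gamma<1$ was arbitrary. ∎

For the theorem, we use

$$\max_zS(z)-\log K\le F(x)\le\max_zS(z).\tag{6}$$

Condition (1) also gives $\log K=o(\Delta(n,b,K))$ and $\Delta(n,b,K)=o(n)$.

*Lower bound.* Let $k=\lceil n/b^2\rceil$, and let $N$ be the largest even integer at most $n/k$. If $k=1$, then $N\in\{n-1,n\}$. Otherwise, $b^2/2\le n/k\le b^2$. In both cases, $N\le b^2$, the parameters $(N,b,K)$ satisfy (1), and

$$kN\sim n,\qquad k\,\Delta(N,b,K)\sim\Delta(n,b,K).$$

For $y\in\{-1,1\}^{N\times K}$, form the dataset $x(y)$ by repeating each row $k$ times and padding with zero rows.

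Let $B$ be a $b$-batch bound with worst-case gap $G$. We may assume that $G\le\Delta(n,b,K)$. The function $H(y)=B(x(y))/k$ has order at most $b$, and eventually $|H|\le N+G/k\le2N$. By (6), Proposition 1 applies with $\delta=(G+\log K)/k$. Therefore $G\ge(1-o(1))\Delta(n,b,K)$.

*Upper bound.* Draw a uniform subset $A$ of size $b-1$. Let $\hat\mu$ be the average of the $x_i$ with $i\in A$, and let $\mu=S/n$. Take $q_A$ to be the point mass at a maximizer $\hat z$ of $\hat\mu$. The resulting mixture-based ELBO is

$$B=n\,\mathbb E\mu(\hat z)-\log K.$$

Since $\mathbb E\hat\mu(\hat z)\ge\max_z\mu(z)$, inequality (6) gives

$$F-B\le n\,\mathbb E\max_z\big(\hat\mu(z)-\mu(z)\big)+\log K.$$

Put $\sigma^2=(n-b+2)/(n(b-1))$. By Serfling's inequality and a union bound, the maximum exceeds $t>0$ with probability at most $Ke^{-t^2/(2\sigma^2)}$. Integrating this tail from $\sigma\sqrt{2\log K}$ gives

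$$F-B\le n\sigma\Big(\sqrt{2\log K}+\frac1{\sqrt{2\log K}}\Big)+\log K=(1+o(1))\Delta(n,b,K).\qquad∎$$

### B.7 Proof of Theorem 3

*Part (a).* Write $F(x)=\Phi(u)$ with $u=S/n\in[-1,1]^K$. The function $\Phi$ is $n$-Lipschitz in the $\ell_\infty$ norm. Let $m=\lfloor b/K\rfloor$, and let $\xi_1,\dots,\xi_K$ be independent Fejér–Korovkin angles of degree $m$. For $u_z=\cos\phi_z$, define

$$P(u)=\mathbb E\,\Phi\big(\cos(\phi_1+\xi_1),\dots,\cos(\phi_K+\xi_K)\big).$$

This is an even trigonometric polynomial of degree at most $m$ in each $\phi_z$. It is therefore a polynomial in $u$ of total degree at most $Km\le b$. Expanding its monomials shows that $P(S/n)$ has order at most $b$.

Since $|\cos(\phi+\xi)-\cos\phi|^2\le2(1-\cos\xi)$, we have

$$|P-\Phi|\le n\sqrt{2K(1-\mathbb E\cos\xi_1)}\le\frac{\pi n\sqrt K}{m+2}\le\frac{\pi nK^{3/2}}b.$$

Subtracting the right-hand side from $P$ gives a valid bound with the stated gap.

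*Part (b).* With $u=(S(1)-S(2))/(2n)\in[-1,1]$, we have

$$F=\tfrac12(S(1)+S(2))+\log\cosh(nu).$$

Let $P$ be a best approximation of $|u|$ of degree at most $b$. Replacing $\log\cosh(nu)$ by $n(P(u)-E_b)-\log2$ gives a $b$-batch bound with gap at most $2nE_b+\log2$.

Conversely, let $B$ be a $b$-batch bound with gap $G$. Take $x_i=(\sigma_i,-\sigma_i)$, where the signs $\sigma_i$ are i.i.d. with mean $t$. By Lemma 1, $f(t)=\mathbb EB$ is a polynomial of degree at most $b$. Since $n|t|\le\mathbb E|\sum_i\sigma_i|\le n|t|+\sqrt n$,

$$n|t|-\log2-G\le f(t)\le n|t|+\sqrt n.$$

Shifting $f/n$ by a constant shows that $2nE_b\le G+\log2+\sqrt n$.

*Part (c).* Let $\chi(z)$ equal $1$ on half of the latent values and $-1$ on the rest. Draw a uniform sign $\sigma_0$. Given $\sigma_0$, draw i.i.d. signs $\sigma_1,\dots,\sigma_n$ with mean $\sigma_0\varepsilon$, where $\varepsilon=1/(2\sqrt b)$. Put $x_i=\sigma_i\chi$. Then $\mathbb EF\ge n\varepsilon-\log2$.

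Fix $A$ with $|A|\le b$. Each of the two conditional laws of $\sigma_A$ has chi-squared divergence at most $(1+\varepsilon^2)^b-1\le e^{1/4}-1$ from the uniform law. The total variation distance between them is thus at most $\sqrt{e^{1/4}-1}<0.54$.

The quantity $m_A=\mathbb E_{q_A}\chi$ lies in $[-1,1]$ and depends only on $\sigma_A$, so $\mathbb E[\sigma_0m_A]\le0.54$. Dropping the nonnegative KL term gives

$$\mathbb E\mathcal L_{q_A}\le\mathbb E\Big|\sum_{i\in A}\sigma_i\Big|+(n-|A|)\,\varepsilon\,\mathbb E[\sigma_0m_A]\le1.5\sqrt b+0.54\,n\varepsilon.$$

After averaging over $A$, the expected gap is at least $0.23\,n/\sqrt b-2.2\sqrt b$. For $n\ge20b$, this exceeds $n/(10\sqrt b)$. ∎

### B.8 Proof of Corollary 2

*Upper bound.* Draw $b-1$ data points with replacement, and let $\hat z$ maximize their average. As in Appendix B.6, the bound for Lipschitz processes gives

$$\sup S-\mathbb ES(\hat z)=O(n\sqrt{d/b}).$$

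Let $q$ be uniform on a subcube of side $d/n$ that contains $\hat z$. Then $\mathcal L_q\ge S(\hat z)-d-d\log(n/d)$, while $F\le\sup S$. Since $d+d\log(n/d)\le2\sqrt{nd}\le2n\sqrt{d/b}$, the $b$-batch bound $\mathbb E\mathcal L_q$ has gap $O(n\sqrt{d/b})$.

*Lower bound.* Let $Q_1,\dots,Q_K$ be the $K=2^d$ corner cubes of side $1/3$, and define

$$w_j(z)=\big(\tfrac16-\operatorname{dist}_\infty(z,Q_j)\big)_+.$$

Distinct cubes are at distance $1/3$. Hence at most one $w_j$ is positive at any point, and $\sum_jy_{ij}w_j$ is $1$-Lipschitz for any signs $y_{ij}$.

Take $k$ and $N$ as in Appendix B.6. Form $x(y)$ by repeating each of these $N$ functions $k$ times and padding with zero functions. Then $|F(x(y))|\le kN/6$. If all column sums of $y$ are nonnegative,

$$kM(y)/6-d\log3\le F(x(y))\le kM(y)/6.$$

Let $B$ be a $b$-batch bound with gap $G$, where we may assume that $G\le\Delta(n,b,K)$. Proposition 1 applies to $H(y)=6B(x(y))/k$ with $\delta=6(G+d\log3)/k$. Therefore

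$$G\ge\big(\tfrac16-o(1)\big)\Delta(n,b,2^d)=\Omega(n\sqrt{d/b}).\qquad∎$$
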